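# How fast may a self-adaptive step size grow? A logarithmic threshold for the split common null-point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial self-adaptive method of Promkam et al. for the split common null-point problem has a step-size factor $\mu$ and lets the step size rise by at most $s_n$ at iteration $n$. Its convergence theory assumes that $S_n=s_1+\dots+s_n$ is bounded. We show that the true limit on $S_n$ is a power of $\log n$ when the iterates lie in a Hilbert space. The target space is uniformly convex and smooth, its resolvent parameter is fixed, and the summable inertial tolerances are $O(1/n)$. Let $0<\mu<2$ and $\gamma_\mu=\frac12\log_2(2/\mu)$. If $\{s_n\}$ is nonincreasing and $S_n=O((\log n)^\gamma)$ with $\gamma<\gamma_\mu/\max\{1,\mu\}$, the method converges weakly. If $S_n\ge(\log n)^\gamma$ infinitely often with $\gamma>\gamma_\mu$, the method without inertia or relaxation fails on some problem in Hilbert spaces. For $\mu\le1$ the critical exponent is therefore exactly $\gamma_\mu$. The same number governs the last iterate when $\{s_n\}$ is summable: the residual is $O((\log n)^{-\gamma})$ for every $\gamma<\gamma_\mu$, and no larger exponent holds uniformly over all problems once the initial step size is large enough.

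**Mathematics Subject Classification:** 47H05; 47H09; 47J25; 65K15

**Keywords:** Split common null-point problem; Self-adaptive step size; Maximal monotone operator; Weak convergence; Last-iterate rate

## 1 Introduction

Let $A$ and $B$ be maximal monotone operators on real Banach spaces $E$ and $F$, and let $T:E\to F$ be bounded and linear. The *split common null-point problem* asks for a point of

$$\Omega:=A^{-1}0\cap T^{-1}(B^{-1}0).\tag{1.1}$$

In Hilbert spaces, Byrne et al. [7] solved it by the iteration

$$x_{n+1}=R\big(x_n-\tau T^*(I-Q)Tx_n\big),\qquad 0<\tau<2/\|T\|^2,\tag{1.2}$$

where $R$ and $Q$ are resolvents of $A$ and $B$. For split feasibility, López et al. [12] avoided the norm $\|T\|$ by computing $\tau$ from the current residual. Tang [18] combined such a step with inertia when $E$ is a Hilbert space and $F$ is a Banach space.

Promkam, Sunthrayuth, Kesornprom and Tanprayoon [17] proposed a cheaper rule in $p$-uniformly convex spaces. When $E$ is a Hilbert space it reads

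$$\tau_{n+1}=\min\Big\{\frac{\mu\|w_n\|^2}{\|T^*Jw_n\|^2},\ \tau_n+s_n\Big\},\qquad 0<\mu<2,\tag{1.3}$$

where $w_n$ is the current residual and $J$ is the duality mapping of $F$. They proved weak convergence under the condition $\sum s_n<\infty$, which Liu and Yang [11] had used for variational inequalities.

The increments $s_n$ are meant to let the method recover from a poor initial step [17, Remark 3.4]. Summable increments do this only in part, since $\tau_n$ never exceeds $\tau_1+\sum s_k$, however small $\|T\|$ is. Nonsummable increments give $\tau_n\ge\mu/\|T\|^2$ for all large $n$. But then $\tau_n$ may climb and collapse infinitely often, and the Fejér inequality behind the known proofs may fail infinitely often. We ask how much growth the rule can bear.

Related work does not answer this question. For a linear equation and $\mu=1$, the first entry of (1.3) is a Barzilai–Borwein step. Such steps need no safeguard on strongly convex quadratics [2, 19] but can diverge on other convex functions [6]. The rules in [15, 16, 21] allow geometric growth, using gradient differences and a convex objective. The method in [14] allows it for monotone operators, but with a different iteration. For the subgradient method with Polyak's step, the last iterate has the polynomial rate $n^{-1/4}$ [20].

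Put

$$S_n=\sum_{k=1}^ns_k,\qquad \Gamma=\limsup_{n\to\infty}\frac{\log(1+S_n)}{\log\log n},\qquad \gamma_\mu=\frac12\log_2\frac2\mu,\qquad \hat\mu=\max\{1,\mu\}.$$

We study Algorithm 1 of [17] with $E$ a Hilbert space, a fixed resolvent parameter for $B$, and inertial tolerances of order $O(1/n)$. Our results are the following.

1. If $\Gamma<\gamma_\mu/\hat\mu$ and $\{s_n\}$ is nonincreasing, or satisfies the weaker condition (C3) below, the iterates converge weakly to a solution (Theorem 3.4).
2. If $\Gamma>\gamma_\mu$, the method without inertia or relaxation fails to converge weakly on some problem in Hilbert spaces (Theorem 4.6). Thus $\gamma_\mu$ is the exact critical exponent for $\mu\le1$. For example, $s_n=1/n$ is safe for $\mu<1/2$ and unsafe for $\mu>1/2$.
3. For summable increments and every $\mu\in(0,2)$, the last residual is $O((\log n)^{-\gamma})$ for each $\gamma<\gamma_\mu$. For $\gamma>\gamma_\mu$ and $\tau_1\|T\|^2$ large enough, no such bound holds uniformly (Theorems 3.4 and 4.3). The worst-case rate of the last iterate is then logarithmic, whereas that of (1.2) is polynomial.

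Section 2 collects the tools. Section 3 proves convergence by comparing the iterates with Douglas–Rachford orbits on all scales at once. Section 4 constructs the matching examples, and Section 5 states what remains open.

## 2 Preliminaries

From now on $E$ is a real Hilbert space, and $F$ is a uniformly convex and smooth Banach space with normalized duality mapping $J$. Write $[t]_+=\max\{t,0\}$. Let $R_\tau=(I+\tau A)^{-1}$. Fix $\lambda>0$, let $Q_\lambda=(I+\lambda J^{-1}B)^{-1}$ be the metric resolvent of $B$, and set

$$w(x)=(I-Q_\lambda)Tx,\qquad r(x)=\|w(x)\|,\qquad Gx=T^*Jw(x).$$

**Lemma 2.1.** *The operator $G$ is maximal monotone. For $x,y\in E$ and $v\in\Omega$,*

$$\langle Gx-Gy,x-y\rangle\ge(r(x)-r(y))^2,\tag{2.1}$$

$$\|Gx\|\le\|T\|\,r(x),\qquad r(x)\le\|T\|\,\|x-v\|.\tag{2.2}$$

*Proof.* We have $\lambda^{-1}Jw(x)\in B(Tx-w(x))$. By monotonicity of $B$, the left side of (2.1) is at least $\langle w(x)-w(y),Jw(x)-Jw(y)\rangle$, which is at least $(r(x)-r(y))^2$. The first bound in (2.2) is clear, and the second follows from (2.1) with $y=v$. The Yosida approximation $\lambda^{-1}J(I-Q_\lambda)$ is demicontinuous, and an everywhere defined demicontinuous monotone operator is maximal [3, Chap. 2]. ∎

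For $\tau>0$ define

$$\Pi_\tau x=x-R_\tau(x-\tau Gx),\qquad D_\tau z=z-\Pi_\tau\hat z,\quad\text{where }\hat z=(I+\tau G)^{-1}z.$$

Thus $D_\tau$ is the Douglas–Rachford operator of $A$ and $G$. It is nonexpansive [10] and fixes every point of $\Omega$. For $\sigma>0$ let

$$Z(\tau,\sigma)=\{z\in E:\|z-D_\tau z\|\le\sigma\}\supset\Omega.$$

This set is invariant under $(1-\alpha)I+\alpha D_\tau$ for $0\le\alpha\le1$, by nonexpansiveness and the triangle inequality.

A mapping $W$ on a subset of a Hilbert space is *firmly nonexpansive* if $\langle Wx-Wy,x-y\rangle\ge\|Wx-Wy\|^2$. The theorems of Kirszbraun–Valentine and Minty give the following fact.

**Lemma 2.2** ([4, Chap. 23])**.** *A firmly nonexpansive mapping on a subset of a Hilbert space extends to a firmly nonexpansive mapping $W$ on the whole space. For every $\lambda>0$ there is then a maximal monotone $B$ with $Q_\lambda=I-W$.*

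## 3 Main results

We use the following assumptions.

- **(A1)** $E$ is a Hilbert space, $F$ is uniformly convex and smooth, and $\lambda>0$ is fixed.
- **(A2)** $A$ and $B$ are maximal monotone, and $T\ne0$ is bounded and linear.
- **(A3)** $\Omega\ne\emptyset$.

The parameters satisfy these conditions, where $I_n=\{k\in\mathbb N:n-n^{1/4}\le k\le n\}$.

- **(C1)** $\alpha_n\in(0,1]$ and $\underline\alpha:=\inf\alpha_n>0$.
- **(C2)** $\beta\in(0,1)$, $\beta_n>0$, $\sum\beta_n<\infty$ and $\beta_n=O(1/n)$.
- **(C3)** $s_n\ge0$ and $\sup_n\sum_{k\in I_n}s_k<\infty$.

Condition (C3) holds for every summable sequence. It also holds for every nonincreasing sequence with $\Gamma<\infty$, since then $s_n\le S_n/n$.

**Algorithm 1** ([17, Algorithm 1] in the present setting)

*Step 0.* Choose $\tau_1>0$, $\mu\in(0,2)$ and $x_0,x_1\in E$.

*Step 1.* Choose $\theta_n\in[0,\beta]$ with $\theta_n\|x_n-x_{n-1}\|^2\le\beta_n$.

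*Step 2.* Compute

$$u_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=u_n-\tau_nGu_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nR_{\tau_n}y_n,$$

$$\tau_{n+1}=\min\{\mu\,r(u_n)^2/\|Gu_n\|^2,\ \tau_n+s_n\},$$

where the quotient is read as $+\infty$ if $Gu_n=0$.

We abbreviate

$$e_n=\tau_nr(u_n)^2,\quad \pi_n=\tau_n^2\|Gu_n\|^2,\quad \Delta_n=2e_n+\|y_n-R_{\tau_n}y_n\|^2,$$

$$\rho_n=\tau_n/\tau_{n+1},\qquad V_n=\sum_{k\in I_n}[\tau_k-\tau_{k+1}]_+.$$

The algorithm gives

$$\pi_n\le\mu\rho_ne_n,\qquad \|u_n-x_n\|\le\sqrt{\beta_n}.\tag{3.1}$$

In this section, constants $C,c>0$ depend only on the parameters, on the exponents chosen, and on an upper bound for $\|T\|$.

**Lemma 3.1.** *We have*

$$\min\{\mu/\|T\|^2,\tau_1+S_n\}\le\tau_{n+1}\le\tau_1+S_n,\qquad \sum_{k\le n}[\tau_k-\tau_{k+1}]_+\le\tau_1+S_n.$$

*Under (C3),*

$$\prod_{k\in I_n}\max\{1,1/\rho_k\}\le C,\qquad \prod_{k\in I_n}\max\{1,\rho_k\}\le C(1+V_n).\tag{3.2}$$

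*Proof.* By (2.2), the quotient in Step 2 is at least $\mu/\|T\|^2$. The bounds on $\tau_{n+1}$ follow by induction. The total increase of the step size up to time $n+1$ is at most $S_n$, which bounds the total decrease as claimed.

Let $\underline\tau=\min\{\tau_1,\mu/\|T\|^2\}$. Then $1/\rho_k\le1+s_k/\underline\tau$, which gives the first bound in (3.2). The second product equals the first times $\tau_{\min I_n}/\tau_{n+1}$, and this ratio is at most $1+V_n/\underline\tau$. ∎

The next lemma compares a forward–backward step with a Douglas–Rachford step. Its first computation is the monotonicity of the splitting operator of Eckstein and Bertsekas [8]. The change of parameter in (iii) is the one used in nonstationary Douglas–Rachford methods [13].

**Lemma 3.2.** *Let $z\in Z(\tau,\sigma)$, $x\in E$, $x^+=R_\tau(x-\tau Gx)$ and $a=x-\tau Gx-x^+$. Then:*

(i) $\|x^+-D_\tau z\|^2\le\|x-z\|^2+\tau^2\|Gx\|^2-2\tau(r(x)-r(\hat z))^2-\|a-\Pi_\tau\hat z\|^2$;

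(ii) $\tau r(\hat z)^2\le\sigma\|z-v\|$ *for every* $v\in\Omega$;

(iii) $\hat z+\tau'G\hat z\in Z(\tau',\sigma\max\{1,\tau'/\tau\})$ *for every* $\tau'>0$.

*Proof.* Define $\hat z^+$ and $\hat a$ from $\hat z$ as $x^+$ and $a$ are defined from $x$. Then $a\in\tau Ax^+$, $\hat a\in\tau A\hat z^+$ and $D_\tau z=\hat z-\hat a$. Put $\xi=x-a-D_\tau z$. Expansion and (2.1) give

$$\langle\Pi_\tau x-\Pi_\tau\hat z,\xi\rangle=\tau\langle Gx-G\hat z,x-\hat z\rangle+\langle a-\hat a,x^+-\hat z^+\rangle\ge\tau(r(x)-r(\hat z))^2.\tag{3.3}$$

We have $x^+-D_\tau z=\xi-\tau Gx$ and $x-z=\xi+a-\Pi_\tau\hat z$. Subtracting the squared norms and using (3.3) proves (i). Taking $x=v$ in (3.3) gives $\tau r(\hat z)^2\le\sigma\|D_\tau z-v\|$, which proves (ii).

For (iii), put $P=\Pi_\tau\hat z$ and $P'=\Pi_{\tau'}\hat z$. Monotonicity of $A$ gives $\langle P/\tau-P'/\tau',P'-P\rangle\ge0$. By the Cauchy–Schwarz inequality,

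$$(\|P'\|-\|P\|)(\|P'\|/\tau'-\|P\|/\tau)\le0.$$

Hence $\|P'\|\le\max\{1,\tau'/\tau\}\|P\|$. ∎

Taking $z=v\in\Omega$ in (i) and using convexity, we obtain

$$\|x_{n+1}-v\|^2\le\|u_n-v\|^2+\alpha_n(\pi_n-\Delta_n).\tag{3.4}$$

Fix $0<\gamma<\gamma_\mu$. Choose $b>0$ and $\epsilon\in(0,1/3)$ such that

$$(1-\epsilon)b\ge2\gamma,\qquad \tfrac\mu2(1+\epsilon)<(1-3\epsilon)2^{-b}.\tag{3.5}$$

Call an index $k$ *regular* if $\rho_k\le1+\epsilon$, and *singular* otherwise. By (3.1) and (3.5),

$$\pi_k\le\tfrac\mu2(1+\epsilon)\Delta_k\le(1-c)\Delta_k\qquad\text{for regular }k.\tag{3.6}$$

By (3.2), $I_n$ contains at most $C\log(2+V_n)$ singular indices.

Only singular steps can move the iterate away from $\Omega$. The next lemma limits how far they move it.

**Lemma 3.3.** *Assume (A1)–(A3), (C1)–(C3) and $\Gamma<\infty$. Let $v\in\Omega$ and $d_n=\max\{1,\max_{k\le n}\|u_k-v\|\}$. Then*

$$\pi_n+\Delta_n\le C(1+V_n)^{2\hat\mu}(\log n)^{-2\gamma}d_n^2\qquad(n\ge2).$$

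*Proof.* For bounded $n$ this follows from (2.2) and (3.4), so let $n$ be large. Rescaling the iterates and the graphs of $A$ and $B$ by $1/d_n$ preserves the step sizes and (3.1). We may therefore assume $d_n=1$.

Put $\sigma_*=\exp(-(\log n)^\epsilon)$. Call a quantity *negligible* if it is at most $C(\log n)^C\sqrt{\sigma_*}$. Such a quantity is smaller than every fixed negative power of $\log n$ for large $n$. By Lemma 3.1, the step sizes up to time $n+1$ and their total variation are at most $C(\log n)^C$.

For $k\in I_n$ and $0<\sigma\le\sigma_*$, define

$$\chi_k=\prod_{i\in I_n,\ i<k}\max\{1,1/\rho_i\}\in[1,C],\qquad K_k(\sigma)=\operatorname{dist}\big(u_k,Z(\tau_k,\chi_k\sigma)\big)\le1.$$

With $m(\sigma)=(\log(1/\sigma))^{-b}$, set

$$\Psi_k=\int_0^{\sigma_*}\max\{K_k(\sigma)^2,\sigma^2\}\,dm(\sigma).$$

The measure $dm$ has total mass $m(\sigma_*)\le1$.

*Step 1. One iteration on one scale.* Let $z\in Z(\tau_k,\chi_k\sigma)$ with $\|u_k-z\|\le1$. Such points suffice to compute $K_k(\sigma)$, since $v$ is one of them. Lemma 3.2(ii) gives $\tau_kr(\hat z)^2\le C\sigma$. Hence Lemma 3.2(i) and the triangle inequality in $\mathbb R\oplus E$ give

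$$\|R_{\tau_k}y_k-D_{\tau_k}z\|^2\le\|u_k-z\|^2+\pi_k-[\sqrt{\Delta_k}-C_1\sqrt\sigma]_+^2\tag{3.7}$$

for a constant $C_1$.

Suppose that $k<n$. The point $z'=(1-\alpha_k)z+\alpha_kD_{\tau_k}z$ lies in $Z(\tau_k,\chi_k\sigma)$ and satisfies $\|z'-v\|\le2$. By Lemma 3.2(ii), (iii) and (2.2), it is within $C|\tau_{k+1}-\tau_k|\sqrt\sigma$ of $Z(\tau_{k+1},\chi_{k+1}\sigma)$. Thus

$$K_{k+1}(\sigma)\le\|x_{k+1}-z'\|+\iota_k,\qquad \iota_k:=C|\tau_{k+1}-\tau_k|\sqrt{\sigma_*}+\sqrt{\beta_{k+1}}.$$

The sum of the $\iota_k$ over $I_n$ is negligible, by (C2). Since $K_{k+1}\le1$, convexity and (3.7) yield

$$K_{k+1}(\sigma)^2\le K_k(\sigma)^2+\alpha_k\big(\pi_k-[\sqrt{\Delta_k}-C_1\sqrt\sigma]_+^2\big)+2\iota_k.\tag{3.8}$$

*Step 2. Regular indices.* We claim that $\Psi_{k+1}\le\Psi_k+2\iota_k$ for regular $k<n$. Put $c_0=\min\{\epsilon^2/C_1^2,\epsilon\underline\alpha\}$. Apart from the term $2\iota_k$, the integrand of $\Psi$ changes as follows.

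- If $\sigma\ge2\sqrt{\Delta_k}$, it does not increase. Indeed, $\|\Pi_{\tau_k}u_k\|\le2\sqrt{\Delta_k}$ by (3.6), so $u_k+\tau_kGu_k\in Z(\tau_k,\sigma)$. Hence $K_k(\sigma)^2\le\pi_k\le\sigma^2/4$, and (3.8) gives $K_{k+1}(\sigma)^2\le\sigma^2+2\iota_k$.
- For every $\sigma$, it increases by at most $\alpha_k\pi_k$.
- If $\sigma\le c_0\Delta_k$, it increases by at most $\alpha_k(\pi_k-(1-3\epsilon)\Delta_k)$. Here we bound the new maximum by $K_{k+1}(\sigma)^2+\sigma^2$ and use $\sigma^2\le\epsilon\alpha_k\Delta_k$.

The first case proves the claim if $\Delta_k=0$. Otherwise put $\sigma_1=\min\{2\sqrt{\Delta_k},\sigma_*\}$. Integration gives

$$\Psi_{k+1}-\Psi_k\le\alpha_k\Delta_k\Big(\tfrac\mu2(1+\epsilon)\,m(\sigma_1)-(1-3\epsilon)\,m(c_0\sigma_1^2/4)\Big)+2\iota_k.$$

As $\sigma\to0$, the ratio $m(c_0\sigma^2/4)/m(\sigma)$ tends to $2^{-b}$. By (3.5), the bracket is negative for large $n$.

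*Step 3. Singular indices.* For any $k\in I_n$ and $z$ as in Step 1, we have $\|z-\hat z\|\le C\tau_k\sqrt\sigma$. Applying (2.1) to $u_k$ and $\hat z$ therefore gives

$$e_k\le\sqrt{\pi_k}\,K_k(\sigma)+\text{negligible}.$$

Since $\sqrt{\pi_k}K_k\le\frac12e_k+\frac12\mu\rho_kK_k^2$ by (3.1), it follows that

$$e_k\le\mu\rho_kK_k(\sigma)^2+\text{negligible}.\tag{3.9}$$

The bracket in (3.8) is at most $(\mu\rho_k-2)e_k$ plus a negligible term. Hence, for $k<n$,

$$K_{k+1}(\sigma)^2\le\max\{1,\mu\rho_k-1\}^2K_k(\sigma)^2+\text{negligible}.$$

For $\rho\ge1$, Bernoulli's inequality gives $\mu\rho-1\le\rho^{\hat\mu}$. So for singular $k<n$,

$$\Psi_{k+1}\le\rho_k^{2\hat\mu}\Psi_k+\text{negligible}.$$

*Step 4. A starting index.* Sum (3.4) over $k\in I_n\setminus\{n\}$, using (3.1) and (3.6). There are $O(\log\log n)$ singular indices, and each has $\pi_k\le C\tau_k^2$. Thus the sum of $\Delta_k$ over the regular indices is at most $C(\log n)^C$.

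Consequently some regular $k_0\in I_n\setminus\{n\}$ has $\Delta_{k_0}\le n^{-1/5}$. As in Step 2, $K_{k_0}(\sigma)\le\sigma$ for $\sigma\ge2n^{-1/10}$. Therefore

$$\Psi_{k_0}\le m(2n^{-1/10})+\sigma_*^2\le C(\log n)^{-b}.$$

*Step 5. Conclusion.* The function $K_n$ is nonincreasing in $\sigma$, and $m(\sigma_*)=(\log n)^{-\epsilon b}$. Steps 2–4 give

$$K_n(\sigma_*)^2\le\frac{\Psi_n}{m(\sigma_*)}\le C(\log n)^{-(1-\epsilon)b}\prod_{k=k_0}^{n-1}\max\{1,\rho_k\}^{2\hat\mu}.$$

Up to negligible terms, (3.1) and (3.9) give $\pi_n\le\mu^2\rho_n^2K_n(\sigma_*)^2$, and (3.7) gives $\Delta_n\le2K_n(\sigma_*)^2+2\pi_n$. The result follows from (3.2) and (3.5). ∎

**Theorem 3.4.** *Assume (A1)–(A3), (C1)–(C3) and $\Gamma<\gamma_\mu/\hat\mu$. Then the sequence $\{x_n\}$ generated by Algorithm 1 converges weakly to a point of $\Omega$.*

*If moreover $\sum s_n<\infty$, then for every $\gamma<\gamma_\mu$,*

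$$r(u_n)+\|y_n-R_{\tau_n}y_n\|\le C(\log n)^{-\gamma}\qquad(n\ge2).\tag{3.10}$$

*For fixed parameters, this constant is uniform over all problems with $\|T\|\le1$ and $\|x_0-v\|,\|x_1-v\|\le1$ for some $v\in\Omega$.*

*Proof.* Choose $\hat\mu\Gamma<\gamma'<\gamma<\gamma_\mu$, and let $\mathcal S$ be the set of singular indices.

Fix $N$. A given $k$ belongs to $I_n$ for at most $C\log(2+S_N)$ indices $n\in\mathcal S$ with $n\le N$, because all these indices lie in the window of the largest one. By Lemma 3.1,

$$\sum_{n\in\mathcal S,\ n\le N}V_n\le C(1+S_N)\log(2+S_N).$$

For such $n$ we also have $\epsilon\underline\tau\le V_n\le\tau_1+S_N$. Hence

$$\sum_{n\in\mathcal S,\ n\le N}(1+V_n)^{2\hat\mu}\le C(1+S_N)^{2\hat\mu}\log(2+S_N)\le C(\log N)^{2\gamma'}.$$

Group the indices into the ranges $2^{2^{j-1}}<n\le2^{2^j}$. Since $\gamma'<\gamma$, Lemma 3.3 shows that

$$\pi_n\mathbf 1_{\mathcal S}(n)\le\varepsilon_nd_n^2,\qquad\text{with }\varepsilon_n\ge0\text{ and }\sum\varepsilon_n\le C.$$

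We now argue as Alvarez and Attouch [1]. Let $\varphi_n=\|x_n-v\|^2$ and $t_n=[\varphi_n-\varphi_{n-1}]_+$. Expanding $\|u_n-v\|^2$ in (3.4) and using (3.6) gives

$$\varphi_{n+1}+c\Delta_n\le\varphi_n+\beta t_n+2\beta_n+\pi_n\mathbf 1_{\mathcal S}(n).\tag{3.11}$$

Therefore

$$(1-\beta)\sum_{n\le N+1}t_n\le t_1+2\sum_n\beta_n+\sum_{n\le N}\varepsilon_nd_n^2,$$

and so

$$d_{N+1}^2\le C(1+\varphi_0+\varphi_1)+C\sum_{n\le N}\varepsilon_nd_n^2.$$

The discrete Gronwall inequality gives $\sup d_n^2\le C(1+\varphi_0+\varphi_1)$. It follows that $\sum_{n\in\mathcal S}\pi_n$ and $\sum t_n$ are finite. Thus $\|x_n-v\|$ converges for every $v\in\Omega$. By (3.11) and (3.6), $\sum\Delta_n<\infty$ and $\pi_n\to0$.

Hence $w(u_n)\to0$, $u_n-x_n\to0$ and $R_{\tau_n}y_n-x_n\to0$. We have

$$\tau_n^{-1}(y_n-R_{\tau_n}y_n)\in AR_{\tau_n}y_n,\qquad \lambda^{-1}Jw(u_n)\in B(Tu_n-w(u_n)),$$

and both left sides tend to zero in norm. By maximal monotonicity, every weak cluster point of $\{x_n\}$ lies in $\Omega$. Opial's lemma gives weak convergence.

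If $\sum s_n<\infty$, then $V_n\le C$. Now (3.10) follows from Lemma 3.3 and the bound on $d_n$. ∎

## 4 Examples showing sharpness

Throughout this section $\theta_n=0$ and $\alpha_n=1$. We prescribe an orbit and extend it by Lemma 2.2. The use of slowly turning orbits in this way goes back to Genel and Lindenstrauss [9]; see [5] for recent examples of a related kind.

Our orbit is a chain of rotating components. Each component is gradually damped, and this produces a residual. The residual keeps the step size large while the next, much faster, component grows. Each link passes on a fraction of the energy close to $\mu/2$, and about $\log_2\log N$ links fit into $N$ iterations.

For a sequence $\{z_k\}$ write $\dot z_k=z_k-z_{k+1}$.

**Lemma 4.1.** *Let $\omega>0$, and let $k$ range over a finite interval of integers. Suppose that*

$$0<\delta_k<1,\qquad \delta_k\le\delta_{k+1}\le e^\omega\delta_k,\qquad a_{k+1}=e^{\omega^2/2}(1-\delta_k)a_k>0.$$

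*Take unit vectors with $\langle\phi_k,\phi_l\rangle=e^{-\omega^2(k-l)^2/2}$, and put $z_k=a_k\phi_k$ and $p_k=\sqrt{\delta_k}\,a_k$. Then*

$$\langle\dot z_k,z_k\rangle=p_k^2,\qquad \langle\dot z_k-\dot z_l,z_k-z_l\rangle\ge(p_k-p_l)^2,\qquad \|\dot z_k\|^2\le(\delta_k^2+e^{\omega^2}-1)a_k^2.$$

*Proof.* The vectors $\phi_k$ exist because the Gaussian kernel is positive definite. With $s=k-l$ and $\varrho=e^{-\omega^2s^2/2}$,

$$\langle z_{k+1},z_l\rangle=a_ka_l\varrho(1-\delta_k)e^{-\omega^2s}.$$

The case $s=0$ gives the first and third assertions. For $s>0$, the inequalities $e^t\ge1+t$ and $\delta_k\ge\delta_l$ give

$$\langle\dot z_k,z_l\rangle+\langle\dot z_l,z_k\rangle\le a_ka_l\varrho(\delta_k+\delta_l)=2p_kp_l\varrho\cosh\big(\tfrac12\log(\delta_k/\delta_l)\big).$$

The last factor is at most $\cosh(\omega s/2)\le e^{\omega^2s^2/8}$. So the sum is at most $2p_kp_l$, which proves the second assertion. ∎

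**Lemma 4.2.** *Let $\gamma>\gamma_\mu$. There are $M_0,N_0,C,c>0$, depending only on $\gamma$ and $\mu$, with the following property. For all real $M\ge M_0$ and integers $N\ge N_0$, there is a problem in Euclidean spaces with $F=E\oplus E'$, $Tx=(x,0)$, $A=0$ and $0\in\Omega$, together with points $X_{-N},\dots,X_1$, such that:*

(i) $X_{k+1}=X_k-MGX_k$ *and* $GX_k\neq0$ *for* $k\le0$, *and* $\mu r(X_k)^2=M\|GX_k\|^2$ *for* $k\le-1$;

(ii) $w$ *is constant on the ray* $\{X_{-N}+tGX_{-N}:t\ge0\}$;

(iii) $\|X_{-N}\|\le C$ *and* $r(X_{-N})\le CN^{-1/2}$;

(iv) $r(X_{-1})\ge cM^{-1/2}(\log N)^{-\gamma}$ *and* $\|X_1\|\ge cM(\log N)^{-\gamma}$.

*Proof.* Put $\vartheta=4^{-\gamma}<\mu/2$. Choose $\epsilon\in(0,1/6]$ such that

$$\mu_1+10\epsilon\le\mu,\qquad \mu_1:=2\vartheta(1+\epsilon)/(1-\epsilon)^2,$$

and let $M_0=8/\epsilon$.

*Step 1. Frequencies.* Set $\omega_0=N^{-1/2}$ and $\omega_{j+1}=(\epsilon\omega_j/9)^{1/2}$. Then $9\omega_j/\epsilon=(9\omega_0/\epsilon)^{2^{-j}}$. Let $L$ be the largest index with $9\omega_L/\epsilon\le\epsilon$. For large $N$,

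$$L\ge1,\qquad 2^L\le\log N,\qquad \epsilon^3/9\le\omega_L\le\epsilon^2/9,\qquad \omega_j\le\epsilon\omega_{j+1}\quad(j<L).$$

Using $e^{-t}\le2/t^2$, we get

$$\sum_{j=1}^L\omega_j^2e^{-\omega_j^2N/2}\le\frac8N\sum_{j\ge1}\epsilon^{2j}\le\frac1{2N}.\tag{4.1}$$

*Step 2. Rotating components.* Fix $0\le j<L$, and put $\kappa=\omega_{j+1}^2-\omega_j^2$. For $-N\le k\le1$ define

$$b_k=1-(1-\epsilon)e^{\kappa k}>0,\qquad a_k^2=\vartheta^je^{\omega_j^2k}b_k.$$

For $k\le0$ put $q_k=1-b_{k+1}/b_k$ and $\delta_k=1-\sqrt{1-q_k}$. Then $a_{k+1}=e^{\omega_j^2/2}(1-\delta_k)a_k$, and

$$0<q_k\le\frac{2\kappa}\epsilon\le\frac29\omega_j,\qquad \frac{q_{k+1}}{q_k}=\frac{e^\kappa}{1-q_k},\qquad \frac{q_k}2\le\delta_k\le\frac{q_k}{2-q_k}.$$

Hence $1\le\delta_{k+1}/\delta_k\le\exp(\kappa+2q_k+q_{k+1})\le e^{\omega_j}$ for $k\le-1$.

Lemma 4.1 now provides vectors $z_k^j$ and numbers $p_{j,k}$. Since $q_ka_k^2=(1-\epsilon)(e^\kappa-1)\vartheta^je^{\omega_{j+1}^2k}$, for $k\le0$ we have

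$$\tfrac12(1-\epsilon)^2\vartheta^j\omega_{j+1}^2e^{\omega_{j+1}^2k}\le p_{j,k}^2\le2\omega_{j+1}^2e^{\omega_{j+1}^2k},\tag{4.2}$$

$$\|\dot z_k^j\|^2\le\epsilon p_{j,k}^2+(1+\epsilon)\vartheta^j\omega_j^2e^{\omega_j^2k},\qquad \|\dot z_k^j\|^2\le2\omega_j^2e^{\omega_j^2k}.\tag{4.3}$$

Let $\zeta^2=2/(\epsilon N)$, and take $N$ so large that $\zeta^2\le\epsilon$. In $E'=\mathbb R^{L+1}$ put

$$h_k=(\zeta,p_{0,k},\dots,p_{L-1,k}),\qquad P_k=\|h_k\|^2.$$

Then $P_k\le1$, and $P_{k+1}\le2P_k$ because $p_{j,k+1}^2\le e^{\omega_j+\omega_j^2}p_{j,k}^2$. By (4.1) and (4.2),

$$P_{-N}\le C/N,\qquad P_{-1}\ge c\vartheta^L\ge c(\log N)^{-2\gamma}.\tag{4.4}$$

Comparing (4.3) for $j\ge1$ with (4.2) for $j-1$, and using $(1+\epsilon)\omega_0^2\le\epsilon\zeta^2$, gives

$$\sum_{j<L}\|\dot z_k^j\|^2\le(\mu_1+2\epsilon)P_k.$$

*Step 3. Four more components.* Each of the following sequences lies in its own orthogonal summand. The vectors $\mathbf e_k$ are orthonormal, and pairings are taken for $l<k\le0$.

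- *Drift:* $z_k=1-k\zeta^2$. Here $\dot z_k=\zeta^2$ is constant, $\dot z_kz_k\ge\zeta^2$, and $\dot z_k^2\le\epsilon P_k$.
- *Noise:* $z_k=\sqrt{\epsilon P_k}\,\mathbf e_k$ for $k\le0$, and $z_1=0$. Here $\langle\dot z_k,z_k\rangle=\epsilon P_k$, $\langle\dot z_k-\dot z_l,z_k-z_l\rangle\ge\epsilon(P_k+P_l)$, and $\|\dot z_k\|^2\le3\epsilon P_k$.
- *Spike:* $z_k=M^{-1}\sqrt{\epsilon P_{-1}}\,(1-M)^{k+1}$. Here $\dot z_k=Mz_k$, and $\dot z_k^2\le\epsilon P_k$ for $k\le-1$.
- *Filler:* $z_k=-\sum_{i=-N}^{k-1}f_i\mathbf e_i$. Here $\langle\dot z_k,z_k\rangle=0$ and $\langle\dot z_k-\dot z_l,z_k-z_l\rangle=f_l^2$.

Let $X_k$ be the direct sum of all components, and let $E$ be the resulting Euclidean space. For $k\le-1$, the components other than the filler contribute at most $(\mu_1+7\epsilon)P_k$ to $\|\dot X_k\|^2$. We can therefore choose $f_k$ with $f_k^2\ge3\epsilon P_k$ so that

$$\|\dot X_k\|^2=\frac{\mu M}{M-\mu}P_k\le4P_k\qquad(k\le-1).\tag{4.5}$$

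Set $f_0=0$. For every $k\le0$, the components other than the spike then contribute at most $4P_k$ to $\|\dot X_k\|^2$.

*Step 4. The operator.* We claim that for $l<k\le0$,

$$\langle\dot X_k-\dot X_l,X_k-X_l\rangle\ge\tfrac1M\|\dot X_k-\dot X_l\|^2+\|h_k-h_l\|^2,\qquad \langle\dot X_k,X_k\rangle\ge\tfrac1M\|\dot X_k\|^2+\|h_k\|^2,\tag{4.6}$$

with the second inequality holding for all $k\le0$. The rotating components and the drift supply the terms involving $h$. The spike supplies its own share of the terms with $1/M$. The noise supplies the rest of those terms, since $\epsilon\ge8/M$. The filler contributes nonnegative amounts.

We also have

$$\langle\dot X_{-N}-\dot X_l,\dot X_{-N}\rangle\ge0\qquad(-N<l\le0).\tag{4.7}$$

Indeed, the filler contributes $f_{-N}^2\ge6/N$, and the drift and noise contribute nonnegative amounts. By (4.3) and (4.1), the rotating components contribute at least $-3/N$. The spike contributes at least $-(M-1)^{2-N}\ge-1/N$.

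Define $W(0)=0$ and

$$W(TX_k)=(\dot X_k/M,\ h_k/\sqrt M)\qquad(k\le0).$$

Give $W$ the value $W(TX_{-N})$ at $T(X_{-N}+t\dot X_{-N})$ for all $t\ge0$. By (4.6) and (4.7), $W$ is well defined and firmly nonexpansive. Lemma 2.2 supplies $B$.

Now $GX_k=\dot X_k/M$, and (4.5) gives (i). Property (ii) holds by construction. The norm of $X_{-N}$ is bounded because $\sum\vartheta^j<\infty$ and $N\zeta^2=2/\epsilon$. The remaining bounds in (iii) and (iv) follow from (4.4), (4.5) and the size of the spike at $k=1$. ∎

**Theorem 4.3.** *Let $\mu\in(0,2)$, $\gamma>\gamma_\mu$ and $\tau_1\ge M_0(\gamma,\mu)$, and let $s_k\ge0$ be arbitrary. For every large $n$ there is a problem in Euclidean spaces with $A=0$, $\|T\|=1$, $0\in\Omega$ and $\|x_1\|\le1$, on which Algorithm 1 with $\theta_k=0$ and $\alpha_k=1$ satisfies*

$$r(x_n)\ge c\,\tau_1^{-1/2}(\log n)^{-\gamma},$$

*where $c>0$ depends only on $\gamma$ and $\mu$.*

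*Proof.* Apply Lemma 4.2 with $M=\tau_1$ and $N=n$, and start at $X_{-N}$. By (i), the step size stays equal to $M$ and $x_n=X_{-1}$. Rescale the problem by the constant in (iii). ∎

**Remark 4.4.** The undelayed rule $\tau_n=\mu r(x_n)^2/\|Gx_n\|^2$, the analogue of the step in [12], produces the same orbit up to $X_{-1}$. It therefore obeys the same lower bound in $n$.

In contrast, take a fixed $\tau<2/\|T\|^2$ in Hilbert spaces. The map $I-\Pi_\tau$ is averaged, so $\|\Pi_\tau x_n\|=O(n^{-1/2})$. Lemma 3.2(ii) then gives $r(x_n)=O(n^{-1/4})$.

To obtain one divergent orbit, we combine infinitely many of these examples. A *model* $\mathcal P$ consists of:

- Hilbert spaces $E$ and $E'$, and a starting point $x_1\in E$;
- a firmly nonexpansive $W$ on $E\oplus E'$ with $W(0)=0$;
- a Lipschitz convex function $\psi\ge0$ on $E$ with $\psi(0)=0$.

It defines the problem with $Tx=(x,0)$, $A=\partial\psi$ and $Q_\lambda=I-W$. Its *size* is $|\mathcal P|=r(x_1)+\operatorname{Lip}\psi$. Size is subadditive under direct sums, and the components of a direct sum interact only through the step sizes.

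A model is *strict* if $E$ is finite-dimensional and, for some $\eta>0$, we have $\psi(x)\ge\eta\|x\|$ and $\langle Gx,x\rangle\ge\eta\|x\|^2$ for all $x$. Finite sums of strict models are strict. Below, $\mu$, $\tau_1$ and $\{s_n\}$ are fixed, and $\underline\tau=\min\{\tau_1,\mu\}$.

**Lemma 4.5.** *Let $\mathcal P$ be strict, with a convergent orbit $\{x_n\}$. There are $\nu\in\mathbb N$ and $\delta>0$ with the following property. If $|\mathcal P'|\le\delta$, the first component $\{\tilde x_n\}$ of the orbit of $\mathcal P\oplus\mathcal P'$ satisfies $\|\tilde x_n-x_n\|\le1$ for all $n$, and $\tilde x_n=0$ for $n>\nu$.*

*Proof.* We have $(x_n-x_{n+1})/\tau_n-Gx_n\in\partial\psi(x_{n+1})$ and $\tau_n\ge\underline\tau$. The limit $\bar x$ therefore satisfies $-G\bar x\in\partial\psi(\bar x)$. This gives $\langle G\bar x,\bar x\rangle\le0$, so $\bar x=0$ and the subgradients above tend to zero. Subgradients at nonzero points have norm at least $\eta$. Hence there is a first index $\nu$ with $x_\nu=0$, and $Gx_n\ne0$ for $n<\nu$.

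The residual of the second component satisfies $r'_{n+1}\le r'_n+(\tau_1+S_n)(r'_n+\delta)$. It is thus $O(\delta)$ up to time $\nu$, uniformly in $\mathcal P'$. The update is continuous wherever $Gx\ne0$. By induction, the perturbed iterates and step sizes up to time $\nu$ tend uniformly to the unperturbed ones as $\delta\to0$.

Finally, if $\|x\|\le\eta\underline\tau/(1+\underline\tau)$ and $\tau\ge\underline\tau$, then $\|x-\tau Gx\|\le\tau\eta$. Hence $R_\tau(x-\tau Gx)=0$. For small $\delta$ this applies to $x=\tilde x_\nu$. ∎

**Theorem 4.6.** *Let $\mu\in(0,2)$, $\tau_1>0$ and $s_n\ge0$, and suppose that $\Gamma>\gamma_\mu$. There are a problem in separable Hilbert spaces, with $T$ an isometry and $\Omega=\{0\}$, and a starting point, for which Algorithm 1 with $\theta_n=0$ and $\alpha_n=1$ does not converge weakly.*

*Proof.* If some strict model has a nonconvergent orbit, we are done. Assume that none does, and choose $\gamma_\mu<\gamma<\gamma'<\Gamma$.

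We construct strict models $\mathcal B_m$ inductively. Write $\mathcal P_m=\mathcal B_1\oplus\dots\oplus\mathcal B_m$, with $\mathcal P_0$ the zero model, and let $\nu_m,\delta_m$ be given for $\mathcal P_m$ by Lemma 4.5. We require that:

(a) the starting point of $\mathcal B_m$ has norm at most $C2^{-m}$, with $C$ independent of $m$;

(b) $|\mathcal B_m|<2^{-m}\min_{i<m}\delta_i$;

(c) the orbit of $\mathcal P_m$ contains a point of norm greater than $m$.

Suppose that $\mathcal P_{m-1}$ is given, and put $\nu=\nu_{m-1}$. There are arbitrarily large $n$ with

$$S_n-S_\nu\ge M:=(\log n)^{\gamma'}.$$

Take the example of Lemma 4.2 with this $M$ and with $N=n^4$. Scale it by $2^{-m}$, keeping the notation $X_k$, and let it start at $X_{-N}+tGX_{-N}$. By (ii) and (iii), its size does not depend on $t$ and is $O(n^{-2})$. So (b) holds for large $n$.

Run the direct sum of this model with $\mathcal P_{m-1}$. While the new component stays on the ray, the step sizes do not depend on $t$. Record $\tau_1,\dots,\tau_n$ for a very large $t$, and then choose $t=\tau_1+\dots+\tau_n$. The new component reaches $X_{-N}$ at time $n+1$.

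After time $\nu$ the old component is zero. Hence $\tau_{k+1}=\min\{M,\tau_k+s_k\}$ for $\nu<k\le n$, and so $\tau_{n+1}=M$. Also $t=O(nM)$, which gives (a) for large $n$.

By (i), the new component now passes through $X_{-N},\dots,X_1$. By (iv),

$$\|X_1\|\ge c\,2^{-m}(\log n)^{\gamma'-\gamma},$$

which exceeds $m$ for large $n$.

To make the new model strict, replace its $W$ by $(1-\eta)W+\eta I$ and take $\psi=\eta\|\cdot\|$. At $\eta=0$, the operator $G$ of the direct sum is nonzero at every iterate before $X_1$ is reached. This finite part of the orbit is therefore continuous in $\eta$ at $0$. Thus (a)–(c) persist for small $\eta>0$, and this defines $\mathcal B_m$.

By (a) and (b), the Hilbert sum $\bigoplus_m\mathcal B_m$ is a model, and its solution set is $\{0\}$. For each $m$, the tail $\bigoplus_{i>m}\mathcal B_i$ has size at most $\delta_m$. By Lemma 4.5 and (c), the orbit of the full sum contains a point of norm greater than $m-1$. This orbit is unbounded, so it does not converge weakly. ∎

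Call $\{s_n\}$ *admissible for $\mu$* if Algorithm 1 converges weakly to a point of $\Omega$ whenever (A1)–(A3), (C1) and (C2) hold. Theorems 3.4 and 4.6 give the following result.

**Corollary 4.7.** *For $0<\mu\le1$, a nonincreasing sequence $s_n\ge0$ is admissible if $\Gamma<\frac12\log_2(2/\mu)$, and is not admissible if $\Gamma>\frac12\log_2(2/\mu)$. Moreover, for $\mu\in(0,2)$:*

(i) *$s_n=1/(n\log(n+1))$ is always admissible;*

(ii) *$s_n=1/n$ is admissible for $\mu<1/2$ and is not admissible for $\mu>1/2$;*

(iii) *$s_n=n^{-t}$ with $t<1$ is never admissible.*

*In the admissible cases of (i) and (ii), $\tau_n\ge\mu/\|T\|^2$ for all large $n$, whatever the value of $\tau_1$.*

## 5 Conclusions

When $E$ is a Hilbert space and the resolvent parameter of $B$ is fixed, the increments in (1.3) need not be summable, but their partial sums can safely grow only like a power of $\log n$. For $\mu\le1$ the critical power is $\frac12\log_2(2/\mu)$. For every $\mu\in(0,2)$ and summable increments, this number is also the best exponent of $1/\log n$ that bounds the last residual for all initial step sizes.

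Three questions remain open. We do not decide the borderline case $\Gamma=\gamma_\mu$. For $1<\mu<2$ we locate the growth threshold only between $\gamma_\mu/\mu$ and $\gamma_\mu$. Finally, the counterexamples lie within the general framework of [17], but our convergence proof does not cover non-Hilbert spaces $E$ or varying resolvent parameters for $B$.
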